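# The Worst-Case Size of Variable-Branching Trees with Cuts of Bounded Width for a Constrained Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Q^{n,r_1}_{n_1,n_2}$ be the convex hull of the $n\times n$ permutation matrices with exactly $r_1$ ones in a fixed $n_1\times n_2$ block. This condition determines the number of ones in each of the four blocks of the array. Let $\rho\ge1$ be the smallest of these numbers. Three classes of facets of this polytope were obtained by Alfakih, Yi and Murty and by Wang, by duplicating rows and columns of small inequalities. Every inequality obtained in this way has bounded *width*, meaning that one of the four parts of the array contains few distinct rows or columns of coefficients.

We determine how much such inequalities can help a branch-and-cut algorithm that branches on single variables. Let $1\le k\le n^{1/10}$, and let $q$ be the least prime power greater than $k$. If all valid inequalities of width at most $k$ are available as cuts, then for worst-case costs the smallest tree has
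$$\lfloor \rho/q\rfloor!\cdot 2^{\pm O(n/q)}$$
leaves. When $\rho$ is proportional to $n$, the worst case is therefore $(\rho!)^{1/2+o(1)}$ both with and without the three known classes. Parity inequalities lower the exponent to $1/3$, and no finite list of classes obtained by duplication lowers it to $0$.

## Contents

1. Introduction
2. Preliminaries
3. Known Inequalities and Their Width
4. The Lower Bound
5. The Matching Upper Bound
6. Conclusion

# CHAPTER 1. Introduction

Partition the rows of an $n\times n$ array as $I=I_1\cup I_2$ and the columns as $J=J_1\cup J_2$, with $|I_1|=n_1$ and $|J_1|=n_2$. We study the problem

$$\min\ \sum_{i,j}d_{ij}x_{ij}\tag{1}$$

subject to

$$\sum_j x_{ij}=1\quad(i\in I),\qquad \sum_i x_{ij}=1\quad(j\in J),\qquad x\ge0,\tag{2}$$

$$\sum_{(i,j)\in I_1\times J_1}x_{ij}=r_1,\tag{3}$$

$$x\ \text{integral}.\tag{4}$$

This is the partitioned case of the assignment problem with one 0-1 side equation, and the general case reduces to it [1]. Write $P=P^{n,r_1}_{n_1,n_2}$ for the polytope (2)-(3) and $Q=Q^{n,r_1}_{n_1,n_2}$ for its integer hull. On the blocks
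$$B_1=I_1\times J_1,\quad B_2=I_1\times J_2,\quad B_3=I_2\times J_2,\quad B_4=I_2\times J_1,$$
the entries of every point of $P$ sum to
$$r_1,\qquad r_2=n_1-r_1,\qquad r_3=n-n_1-n_2+r_1,\qquad r_4=n_2-r_1 .$$
We put $\rho=\min\{r_1,r_2,r_3,r_4\}$ and assume throughout that $\rho\ge1$.

Alfakih, Yi and Murty [1] found two classes of facet-inducing inequalities for $Q$, and Wang [14] found a third. The method is to verify a facet of small order and then lift it by duplicating a row and a column. Wang ends by proposing the three classes as cuts for a branch-and-cut algorithm. We ask how much they can reduce the size of the tree, and how much could be gained from further classes found by the same method.

Call $I_1,I_2,J_1,J_2$ the *parts*, and call a row or a column a *line*. An inequality $\sum a_{ij}x_{ij}\le a_0$ has *width at most $k$* if, in at least one part, the lines of the matrix $(a_{ij})$ take at most $k$ distinct values once at most three lines are set aside. Let $\mathcal W_k$ be the family of all inequalities of width at most $k$ that are valid for $Q$. No bound is placed on their coefficients.

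Chapter 3 shows that the three known classes lie in $\mathcal W_1$ and that lifting from a fixed order gives bounded width. It also defines an explicit subfamily $\mathcal C_k\subseteq\mathcal W_k$, the congruence inequalities with modulus at most $k$. The family $\mathcal C_1$ is empty.

For a family $\mathcal F$ of valid inequalities, let $T(\mathcal F)$ be the maximum, over all costs $d$, of the least number of leaves in a tree that solves (1)-(4) by branching on single variables with all cuts in $\mathcal F$ present. Section 2.2 gives the formal definition.

**THEOREM 1.0.1.** *There is an absolute constant $C$ with the following property. Let $1\le k\le n^{1/10}$, and let $q$ be the least prime power greater than $k$. If $\mathcal C_k\subseteq\mathcal F\subseteq\mathcal W_k$, then*
$$2^{-Cn/q}\,\lfloor\rho/q\rfloor!\ \le\ T(\mathcal F)\ \le\ 2^{Cn/q}\,\lfloor\rho/q\rfloor!\,.$$

For fixed $k$ and $\rho$ proportional to $n$, this says that $T(\mathcal F)=(\rho!)^{1/q+o(1)}$. The first exponents are as follows.

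| width $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| exponent | 1/2 | 1/3 | 1/4 | 1/5 | 1/7 | 1/7 | 1/8 | 1/9 | 1/11 | 1/11 |

**COROLLARY 1.0.2.** *Fix $\varepsilon>0$, and let $n\to\infty$ with $\rho\ge\varepsilon n$.*

*(a) With no cuts, $T=(\rho!)^{1/2+o(1)}$. The same holds with all inequalities of the three known classes.*

*(b) With the congruence inequalities of modulus $2$, $T=(\rho!)^{1/3+o(1)}$.*

*(c) Fix $n_0\ge2$. With the three known classes and all valid inequalities obtained by repeated lifting from order at most $n_0$, we have $T\ge(\rho!)^{1/n_0-o(1)}$.*

## 1.1. Other Results on Tree Size and Exact Matchings

Jeroslow [9] showed that one parity equation can force an exponential tree. Basu, Conforti, Di Summa and Jiang [2] studied how tree size depends on the sparsity of cuts and disjunctions. Inequalities of small width may be fully dense. Dey, Dubey and Molinaro [5] and Dey and Shah [6] proved exponential lower bounds, with general disjunctions, for other problems.

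For problem (1)-(4), embedding Jeroslow's example gives a lower bound $2^{\Omega(\rho)}$ without cuts. Enumerating the matchings in a block with $r_i=\rho$ gives the upper bound $\rho!\,2^{O(n)}$. We know of no sharper published bounds, and of none that take the classes of [1, 14] into account.

The general problem with one 0-1 side equation is also known as exact bipartite matching. Jia, Svensson and Yuan [10] proved that its polytope has exponential extension complexity, and they introduced the congruence inequalities of modulus $2$. Nägele, Nöbel and Zenklusen [12] showed that these inequalities do not describe the parity version of the polytope, whose facets need large and diverse coefficients. A preprint of Du [7] announces a deterministic polynomial algorithm for the feasibility problem. These results do not determine the size of branch-and-cut trees.

Our proofs use several known ideas. The lower bound combines a modular version of Jeroslow's example with an adversary argument of the kind used for the pigeonhole principle in [4]. The upper bound uses ball growing [11], the standard device of charging a split to its smaller side, partial switching of an alternating cycle [3, 15], and correction of the side equation by small local changes, as in [8].

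# CHAPTER 2. Preliminaries

Logarithms are to base $2$. The notation $\tilde O$ hides a fixed power of $\log n$.

## 2.1. Assignments and Graphs

We regard lines as the vertices of a complete bipartite graph and cells as its edges. An *assignment* is a perfect matching $M$ of this graph, and $M(i)$ is the column of row $i$. Matchings are identified with their incidence vectors.

Put $c_{ij}=1$ on $B_1$ and $c_{ij}=0$ elsewhere. The *weight* of $x$ is $w(x)=\sum c_{ij}x_{ij}$. An assignment is *feasible* if its weight is $r_1$.

We use the following classical facts; see [13].

**THEOREM 2.1.1.**

*(a) (Birkhoff-von Neumann) Every solution of (2) is a convex combination of assignments.*

*(b) (Egerváry) If a bipartite graph with integer edge weights $c_{ij}$ has a perfect matching, then there are integers $u_i,v_j$ such that $u_i+v_j\le c_{ij}$ on all edges and $\sum u_i+\sum v_j$ is the least weight of a perfect matching.*

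*(c) (A consequence of Hall's theorem) A bipartite graph with $y$ vertices on each side and minimum degree at least $y/2$ has a perfect matching.*

Fix an assignment $M$. An *arc* $i\to i'$ is an ordered pair of distinct rows. Its *cell* is $(i,M(i'))$, and its *weight* is $c_{i,M(i')}-c_{i,M(i)}\in\{-1,0,1\}$. To *switch* $M$ along a directed cycle of arcs is to give each row of the cycle the column of its successor. This changes $w(M)$ by the weight of the cycle. Every assignment arises from $M$ by switching along vertex-disjoint cycles.

For $m\ge2$, an *$m$-layering* is a sequence of disjoint, possibly empty, sets $V_s$, $s\in\mathbb Z_{4m}$, with
$$V_{4a}\subseteq I_1,\qquad V_{4a+1}\subseteq J_1,\qquad V_{4a+2}\subseteq I_2,\qquad V_{4a+3}\subseteq J_2 .$$
The *link* $E_s$ consists of all cells joining $V_s$ to $V_{s+1}$. Each block contains $m$ links, and those in $B_1$ are the links $E_{4a}$. Suppose $x$ satisfies (2) and every cell of its support that meets a layer lies in a link. Then
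$$x(E_{s-1})+x(E_s)=|V_s|\qquad\text{for all }s.\tag{5}$$

## 2.2. Branch-and-Cut Trees

Fix real costs $d$, and let $z^*=\min\{dx:x\in Q\}$. A *tree* is a finite binary tree in which every internal node selects a cell not yet fixed, and its two children fix that cell to $0$ and to $1$.

A node is *$\mathcal F$-open* if some $x\in P$ obeys all fixings on the path to the node, satisfies every inequality of $\mathcal F$, and has $dx<z^*$. When $\mathcal F=\emptyset$ we simply say *open*. An *$\mathcal F$-tree* is a tree with no $\mathcal F$-open leaf. Define
$$T(\mathcal F)=\max_d\ \min\{\text{number of leaves of an }\mathcal F\text{-tree for }d\}.$$

An $\mathcal F$-open node cannot be pruned by infeasibility, by bound or by integrality. Hence a lower bound on $T(\mathcal F)$ applies to every rule for choosing nodes, branching variables and cuts from $\mathcal F$, even if the optimum is known in advance. Enlarging $\mathcal F$ cannot increase $T(\mathcal F)$.

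# CHAPTER 3. Known Inequalities and Their Width

## 3.1. The Three Classes and Lifting

The lifting step of [1], also used in [14], selects a cell $(i_0,j_0)$ with $a_{i_0j_0}=0$. It appends a copy of row $i_0$ to the part containing $i_0$, and a copy of column $j_0$ to the part containing $j_0$. The new corner coefficient is $0$.

**LEMMA 3.1.1.** *The three classes of [1, 14] lie in $\mathcal W_1$. An inequality obtained by repeated lifting from order at most $n_0$ has width at most $\lfloor n_0/2\rfloor$.*

**Proof:** Width is unchanged by transposing the array and by exchanging the two row parts or the two column parts. We may therefore take the classes in the positions used in [14, Theorems 4.1.1 and 4.2.1, Lemma 5.0.2], with the primary cell in $B_1$ and any secondary cells in $B_4$.

- In the first class, all rows of $I_1$ other than that of the primary cell are zero.
- In the second class, all columns of $J_1$ other than those of the two defining cells are zero.
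- In the third class, all rows of $I_2$ other than those of the three secondary cells are equal.

A lifting step does not change the number of distinct lines in any part. In an array of order at most $n_0$, some part has at most $n_0/2$ lines. ■

## 3.2. Congruence Inequalities

Let $m\ge2$, and let $u_i,v_j$ be integers with $\sum u_i+\sum v_j\not\equiv r_1\pmod m$. The associated *congruence inequality* is
$$\sum_{(i,j)\,:\ c_{ij}\not\equiv u_i+v_j\ (\mathrm{mod}\ m)}x_{ij}\ \ge\ 1.\tag{6}$$
For $m=2$ these are the label inequalities of [10].

An assignment that violates (6) has weight congruent to $\sum u_i+\sum v_j$, so it is infeasible. Thus (6) is valid for $Q$. Two lines of the same part with congruent labels have the same coefficients, so (6) has width at most $m$. We let $\mathcal C_k$ be the family of all inequalities (6) with $2\le m\le k$.

# CHAPTER 4. The Lower Bound

**THEOREM 4.0.1.** *Let $q>k\ge1$ be a prime power, and suppose that $f=\lfloor\rho/q\rfloor-1\ge16q^2$. Then there are 0-1 costs for which every $\mathcal W_k$-tree has at least $(f/20)^{f-q^2}$ leaves.*

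## 4.1. Fractional Points That Satisfy Every Cut

Let $p$ be the prime dividing $q$, and put $g=q/p$ and $h=f-q^2$. Choose a matching $M_0$ with
$$r_1-g-qf,\qquad r_2+g-qf,\qquad r_3-g-qf,\qquad r_4+g-qf$$
cells in $B_1,B_2,B_3,B_4$, respectively. These numbers are nonnegative because $qf\le\rho-q$. Exactly $2qf$ lines of each part are left uncovered. Arrange them in a $q$-layering with all layers of size $2f$. Give cost $0$ to the cells of $M_0$ and of the links, and cost $1$ to all other cells.

An assignment of cost $0$ contains $M_0$. By (5), it has the same number $y$ of cells in every even link. Its weight is then $r_1-g+q(y-f)$, which differs from $r_1$. Hence $z^*\ge1$.

A *ring* is a cycle of $4q$ link cells with one vertex in each layer. Its cells in even links form a matching $X^{\rm ev}$ of weight $q$, and its cells in odd links form a matching $X^{\rm odd}$ of weight $0$.

Suppose we are given $2q^2$ disjoint rings, and a matching $M_1$ of link cells that covers exactly the remaining vertices of the layers and has $h$ cells in every link. Put
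$$\lambda=\frac12+\frac{g}{2q^3},\qquad \hat x=M_0+M_1+\sum_{\text{rings}}\bigl(\lambda X^{\rm ev}+(1-\lambda)X^{\rm odd}\bigr).\tag{7}$$
The rings contribute weight $2q^3\lambda=q^3+g$. Therefore
$$w(\hat x)=(r_1-g-qf)+qh+(q^3+g)=r_1 .$$
So $\hat x\in P$ and $d\hat x=0$.

**LEMMA 4.1.1.** *Every point of the form (7) satisfies all inequalities of $\mathcal W_k$.*

**Proof:** Let $ax\le a_0$ belong to $\mathcal W_k$. We construct a random feasible assignment $x$ for which the expected value of $ax$ is $a\hat x$.

Fix a part that witnesses the width. At least $2q^2-3$ rings avoid the lines set aside. Each of these rings has $q>k$ vertices in the part, so two of them, $v$ and $v'$, have identical lines in $a$. They divide the ring into two paths with $4\alpha$ and $4(q-\alpha)$ edges, where $0<\alpha<q$.

Take the cells of $X^{\rm ev}$ on the first path and those of $X^{\rm odd}$ on the second. They cover one of $v,v'$ twice, miss the other, and cover every other vertex of the ring once. Move one of the two cells at the doubly covered line to the missed line, keeping its other end. The two lines are identical in $a$ and lie in the same part, so this changes neither the $a$-value nor the weight. The result is a perfect matching $X'$ of the vertices of the ring. Exchanging the roles of the two paths gives a second one, $X''$. We have
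$$w(X')=\alpha,\qquad w(X'')=q-\alpha,\qquad aX'+aX''=aX^{\rm ev}+aX^{\rm odd}.\tag{8}$$

Since $2q^2-3>(q-1)^2$, some set $U$ of $q$ rings has a common value of $\alpha$. Since $q$ is a power of $p$, the number $\gcd(\alpha,q)$ divides $g$. Hence there is $\beta\in\{1,\dots,q-1\}$ with
$$\beta\alpha\equiv(q-\beta)(q-\alpha)\equiv g\pmod q .$$
Put $\theta=\beta(q-\beta)/q^2$. Then $\theta\le1/4$, so $\theta\le\lambda\le1-\theta$. Extend $M_0\cup M_1$ to an assignment as follows.

*Step 1.* With probability $(q-\beta)/q$, use $X'$ on a uniformly random set of $\beta$ rings of $U$. Otherwise, use $X''$ on a uniformly random set of $q-\beta$ rings of $U$.

*Step 2.* On each remaining ring of $U$, use $X^{\rm ev}$ with probability $(\lambda-\theta)/(1-2\theta)$, and $X^{\rm odd}$ otherwise.

*Step 3.* The total weight $w_U$ used on $U$ is congruent to $g$ modulo $q$ and lies in $[g,q^2]$. Thus $(q^3+g-w_U)/q$ is an integer in $[0,q^2]$. Use $X^{\rm ev}$ on that many of the other $2q^2-q$ rings, chosen uniformly, and $X^{\rm odd}$ on the rest.

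The rings receive total weight $q^3+g$, so the assignment is always feasible. A ring of $U$ receives $X',X'',X^{\rm ev},X^{\rm odd}$ with probabilities $\theta,\theta,\lambda-\theta,1-\lambda-\theta$. By (8), its expected $a$-value is $\lambda\,aX^{\rm ev}+(1-\lambda)\,aX^{\rm odd}$, and its expected weight is $\lambda q$.

The total weight of all rings is $2q^2\cdot\lambda q$. By symmetry, each ring outside $U$ therefore receives $X^{\rm ev}$ with probability $\lambda$. It follows that $a\hat x=\mathbb E[ax]\le a_0$. ■

## 4.2. Counting the Leaves

**Proof of Theorem 4.0.1:** Take a $\mathcal W_k$-tree for the costs of Section 4.1. Let $b=\lfloor f/8\rfloor$. Since $f\ge64$, we have $b\ge f/10$ and $b\ge 8$. For every vertex $v$ of the layers choose $\tau_v$ uniformly from $\{1,\dots,b\}$, independently.

We walk down from the root. Call a branching *genuine* if its cell lies in a link and neither end of the cell is covered by a cell already fixed to $1$. At a genuine branching, take the child $1$ exactly when, for at least one end $v$ of the cell, this is the $\tau_v$-th genuine branching at $v$. At any other branching, take the child $1$ exactly when the cell belongs to $M_0$. The link cells fixed to $1$ always form a matching, which we call $F$.

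We claim that a node of the walk with $|F|\le h$ is $\mathcal W_k$-open. Call a link cell *free* if it is not fixed and neither of its ends is covered by $F$. An uncovered vertex has taken part in fewer than $b$ genuine branchings. So it is joined by free cells to all but fewer than $b$ of the uncovered vertices in the two adjacent layers.

Each layer has at least $2f-h\ge f$ uncovered vertices. Choose $2q^2$ disjoint rings of free cells, one vertex at a time. This is possible because each choice excludes fewer than $2q^2+2b<f$ uncovered vertices.

Put $y_s=h-|F\cap E_s|\ge0$. The number of vertices of $V_s$ that lie neither on a ring nor on $F$ is $y_{s-1}+y_s$. Since $|F|\le h$, there is an index $s_0$ such that $y_s\ge h/2\ge2b$ for every $s\ne s_0$.

First choose $y_{s_0}$ disjoint free cells of $E_{s_0}$ greedily among the unused vertices. This succeeds because at least $y_{s_0+1}\ge 2b$ vertices of $V_{s_0+1}$ remain unused at every stage. Then divide the remaining vertices so that each link $E_s$ with $s\ne s_0$ receives $y_s$ vertices from each of its two layers. By Theorem 2.1.1(c), these vertices can be matched by free cells.

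Together with $F$, the chosen cells form a matching $M_1$ as required in (7). The resulting point $\hat x$ obeys all fixings and has cost $0<z^*$. Lemma 4.1.1 now proves the claim.

The walk therefore ends at a leaf with $|F|>h$. Fix such a leaf. Its path determines which branchings are genuine, and their order at each vertex. For the walk to reach this leaf, each cell $(i,j)\in F$ requires $\tau_i$ or $\tau_j$ to take a prescribed value. Each of these events has probability at most $2/b$, and they are independent because $F$ is a matching.

So every leaf is reached with probability at most $(2/b)^h$. The tree has at least $(b/2)^h\ge(f/20)^{f-q^2}$ leaves. ■

# CHAPTER 5. The Matching Upper Bound

**THEOREM 5.0.1.** *Let $1\le k\le n^{1/10}$, and let $q$ be the least prime power greater than $k$. For all real costs there is a $\mathcal C_k$-tree with at most $\lfloor\rho/q\rfloor!\,2^{O(n/q)}$ leaves.*

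We first show that, after relatively few cells have been fixed to $1$, the only remaining obstacle is a congruence. A congruence with small modulus is removed by a cut. One with large modulus is removed by enumerating a single link.

## 5.1. Open Nodes and Rounds

For an open node, let $G$ be the graph of all cells used by some assignment, feasible or not, that obeys the fixings. The perfect matchings of $G$ are exactly these assignments. Cells fixed to $1$ are isolated edges of $G$, and $G$ can only shrink at descendants. By Theorem 2.1.1(a), the points of $P$ that obey the fixings are those supported on $G$.

**(A)** *At an open node, the perfect matchings of $G$ do not all have the same weight.* Otherwise that weight would be $r_1$, and every point of $P$ supported on $G$ would lie in $Q$.

Let $z<z^*$ be the minimum of $dx$ over the points of $P$ supported on $G$. Take the reduced costs of an optimal dual solution and divide them by $z^*-z$. This gives numbers $\sigma_e\ge0$, $e\in G$, such that
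$$dx=z+(z^*-z)\,\sigma x$$
for all $x\in P$ supported on $G$. For a positive integer $N$, let $G^N$ consist of the edges of $G$ with $\sigma_e<1/N$. Two facts follow at once.

**(B)** *Every feasible assignment $M\subseteq G$ has $\sigma(M)\ge1$.*

**(C)** *At every open descendant, fewer than $N$ edges of $G\setminus G^N$ are fixed to $1$.*

To *query* a set of cells is to branch on its unfixed cells one after another, abandoning a branch as soon as it reaches a node that is not open. A *round* consists of one query, possibly followed by a second query at each of its open leaves. The *outcomes* of a round are its open leaves. Its *price* is the largest number of cells newly fixed to $1$ at any of its open nodes.

We measure progress in two ways. A component $K$ of $G$ has equally many rows and columns, say $n_K$. Put
$$\Phi=\sum_K n_K\log n_K,\qquad \gamma=\gcd\{w(M)-r_1: M\text{ a perfect matching of }G\}.$$
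Then $0\le\Phi\le n\log n$, and $1\le\gamma\le n$ by (A). At an open descendant, $\Phi$ does not increase and $\gamma$ is replaced by a multiple of itself.

An open node is *obstructed modulo $m$* if there are integers $u_i,v_j$ such that
$$c_{ij}\equiv u_i+v_j\ \text{ on all edges of }G,\qquad \sum u_i+\sum v_j\not\equiv r_1\pmod m.\tag{9}$$

For the rest of the chapter let
$$t=\lceil n^{1/9}\rceil,\qquad \ell=2\lceil6t\log n\rceil,\qquad L=36\,t\ell .$$

## 5.2. Splitting Components

For a set $A$ consisting only of rows or only of columns, let $\Gamma_N(A)$ be its set of neighbours in $G^N$, and put
$$\mu(A)=\sum_K\min\{|A\cap K|,\ n_K-|A\cap K|\}.$$
An open node is *splittable* if there are $N$ and $A$ with
$$\mu(A)\ge tN\qquad\text{and}\qquad|\Gamma_N(A)|\le|A|+\mu(A)/t.\tag{10}$$

**LEMMA 5.2.1.** *If (10) holds, there is a round of price at most $3\mu(A)/t$ such that $\Phi$ has dropped by at least $\mu(A)$ at every outcome.*

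**Proof:** By symmetry, let $A$ consist of rows. Query $G\setminus G^N$, and then the edges of $G^N$ between $I\setminus A$ and $\Gamma_N(A)$.

Consider an open node of the second query and an assignment obeying its fixings. By (C), this assignment has fewer than $N$ edges outside $G^N$. It therefore matches at least $|A|-N$ rows of $A$ into $\Gamma_N(A)$, and at most $N+\mu(A)/t$ other rows. So the price is at most $2N+\mu(A)/t\le3\mu(A)/t$.

At an outcome, every edge that is not isolated lies in $A\times\Gamma_N(A)$ or in $(I\setminus A)\times(J\setminus\Gamma_N(A))$. No component now contains rows both inside and outside $A$. In each old component $K$, the rows on the smaller side of this division lie in new components with at most $n_K/2$ rows. Each such row lowers $\Phi$ by at least $1$. ■

Let $M$ be an assignment that matches every row to a column of its own component. We do not require $M\subseteq G$. Let $D(N,M)$ be the digraph on the rows consisting of the arcs whose cells belong to $G^N$. Each of its arcs joins two rows of the same component of $G$.

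**LEMMA 5.2.2.** *Consider an open node that is not splittable. Let $M$ be as above, let $D=D(N,M)$, and let $Z$ be a set of at most $N$ rows. There is a set $Y\subseteq I\setminus Z$ with $|I\setminus Y|\le17tN$ such that, whenever $i,i'\in Y$ lie in the same component of $G$, the digraph $D-Z$ has a path from $i$ to $i'$ with at most $\ell$ arcs.*

**Proof:** Call a row outside $Z$ *poor* if it reaches at most half of the rows of its component by paths of at most $\ell/2$ arcs in $D-Z$.

Start with $A=\emptyset$. Repeat the following step while some component $K$ with $|A\cap K|<n_K/4$ contains a poor row $i\notin A$. Let $A_j$ be the set of rows reachable from $i$ by at most $j$ arcs in $D-Z-A$. Since $(1+\frac1{6t})^{\ell/2}\ge n$, some $j<\ell/2$ satisfies $|A_{j+1}|\le(1+\frac1{6t})|A_j|$. Add $A_j$ to $A$.

Each added set has at most $n_K/2$ rows. Thus at the end $|A\cap K|\le3n_K/4$ for all $K$, which gives $|A|\le3\mu(A)$. Every out-neighbour of $A$ outside $A\cup Z$ lies in one of the sets $A_{j+1}\setminus A_j$. Hence
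$$|\Gamma_N(A)|\le|A|+|Z|+\frac{|A|}{6t}\le|A|+N+\frac{\mu(A)}{2t}.$$
The node is not splittable, so $\mu(A)<2tN$.

In every component, either $n_K/4\le|A\cap K|\le3n_K/4$, or $|A\cap K|<n_K/4$ and $A$ contains all its poor rows. So there are at most $4\mu(A)<8tN$ poor rows.

The same argument applies to the reverse of $D$, using the column set $M(A)$ in (10) and the equality $\mu(M(A))=\mu(A)$. Let $Y$ consist of the rows outside $Z$ that are poor in neither direction. Then $|I\setminus Y|\le N+16tN\le17tN$.

Let $i,i'\in Y$ lie in one component. More than half of its rows are within $\ell/2$ arcs from $i$, and more than half reach $i'$ within $\ell/2$ arcs. These two sets meet. ■

## 5.3. Nodes That Cannot Be Split

**LEMMA 5.3.1.** *At an open node that is not splittable, $G$ has a perfect matching $M$ with $\sigma(M)\le1/2$ and $|w(M)-r_1|\le L$.*

**Proof:** An optimal solution of the linear program is a convex combination of perfect matchings with $\sigma=0$. By (B), no matching with $\sigma=0$ has weight $r_1$. So there are two such matchings with weights on opposite sides of $r_1$. Switching the cycles of their symmetric difference one at a time, we find $M^-$ and $M^+$ that differ in one cycle and satisfy
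$$\sigma(M^-)=\sigma(M^+)=0,\qquad w(M^-)<r_1<w(M^+).$$

Write this cycle as $M^-(i_a)=j_a$ and $M^+(i_a)=j_{a+1}$ for $a=1,\dots,s$, where $j_{s+1}=j_1$. For $1\le b\le s$, let $M_b$ send $i_a$ to $j_{a+1}$ for $a<b$, send $i_b$ to $j_1$, and agree with $M^-$ elsewhere. This sequence runs from $M^-$ to $M^+$.

Consecutive terms differ by exchanging the columns of two rows. Because $B_1$ is a rectangle, such an exchange changes the weight by at most $1$. Hence $w(M_b)=r_1$ for some $b>1$. All cells of $M_b$ except possibly $(i_b,j_1)$ are edges of $G$ with $\sigma=0$.

Apply Lemma 5.2.2 to $M_b$ with $N=2\ell$ and $Z=\{i_b\}$. The digraph $D(N,M_b)$ contains the cycle
$$i_b\to i_{b-1}\to\dots\to i_1\to i_b,$$
whose cells belong to $M^-$. If this cycle meets $Y$, replace the stretch between its first and last rows in $Y$ by a path of at most $\ell$ arcs that avoids $i_b$.

In either case we have a closed walk through $i_b$ with at most $17tN+1+\ell\le L$ arcs, of which at most $\ell$ have cells with $\sigma>0$. It contains a cycle through $i_b$. Switching $M_b$ along this cycle removes the cell $(i_b,j_1)$. It gives a perfect matching $M$ of $G$ with $\sigma(M)\le\ell/N=1/2$ and $|w(M)-r_1|\le L$. ■

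**LEMMA 5.3.2.** *At an open node that is not splittable, there is a round of price $\tilde O(n^{8/9})$ such that every outcome is obstructed modulo a prime power or has $\gamma$ at least doubled.*

**Proof:** Take $M$ from Lemma 5.3.1. Put $N=4L^3$ and $D=D(N,M)$. Call a cycle *short* if it has at most $L$ arcs.

Choose a maximal family of vertex-disjoint short cycles of $D$ with nonzero weights, subject to no weight occurring more than $2L$ times. Let $Z$ be the set of rows they cover, so that $|Z|\le2L\cdot2L\cdot L=N$. Let $W$ be the set of weights that occur exactly $2L$ times. By maximality,
$$\text{every short cycle of }D-Z\text{ has weight in }W\cup\{0\}.\tag{11}$$

Take $Y$ from Lemma 5.2.2, and let $S$ be the set of edges of $G$ that are not in $G^N\cap(Y\times M(Y))$. At an open descendant, the cells fixed to $1$ form a matching. By (C), at most $N+2|I\setminus Y|\le35tN$ of them belong to $S$. The round begins by querying $S$. Note that $tN=\tilde O(t^7)$.

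**Case 1: $W$ has both positive and negative elements.**

Let $m=\gcd W$ and $\delta=r_1-w(M)$. We first show that $m$ does not divide $\delta$.

Suppose it does. Since $W$ has both signs, the sums of its elements, with repetition, form the group $m\mathbb Z$. Write $\delta$ as such a sum with as few terms as possible. Order the terms so that a positive term follows a nonpositive partial sum and a negative term follows a positive one, as long as terms of both signs remain. After that, the partial sums move monotonically to $\delta$. So all partial sums lie in $[-L,L]$. They are distinct by minimality, and hence there are at most $2L$ terms.

These terms are the weights of distinct cycles in our family. Switching $M$ along those cycles gives a feasible assignment in $G$ with $\sigma\le\frac12+2L^2/N<1$. This contradicts (B). Thus $m\nmid\delta$, and in particular $m\nmid\gamma$.

By (11), every closed walk of at most $L$ arcs in $D-Z$ has weight divisible by $m$. Choose a root in $Y$ in each component that meets $Y$. For $i\in Y$, let $\pi(i)$ be the weight of a path in $D-Z$ of at most $\ell$ arcs from the root to $i$.

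Let $i\to i'$ be an arc of $D$ with both ends in $Y$. A single path of at most $\ell$ arcs from $i'$ to the root closes both the chosen path to $i'$ and the chosen path to $i$ followed by this arc. Since $2\ell+1\le L$, we obtain
$$c_{i,M(i')}-c_{i,M(i)}\equiv\pi(i')-\pi(i)\pmod m .$$
For $i\in Y$ put $u_i=c_{i,M(i)}-\pi(i)$ and $v_{M(i)}=\pi(i)$. Then $c_{ij}\equiv u_i+v_j$ on every edge of $G\setminus S$.

The round ends after the query of $S$. At an outcome, each surviving edge of $S$ is isolated, so we can label its two ends afresh to satisfy the same congruence. If $m$ does not divide $\sum u_i+\sum v_j-r_1$, then some prime power divisor of $m$ does not divide it either, and the outcome is obstructed modulo that prime power. Otherwise the new value of $\gamma$ is a common multiple of $m$ and the old value. It is therefore at least twice the old value.

**Case 2: $W$ has no negative element, or no positive element.**

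Assume the former. The latter is handled in the same way with $-c$ and $-r_1$ in place of $c$ and $r_1$.

By (11), every closed walk of at most $L$ arcs in $D-Z$ has nonnegative weight. A path of at most $L/2$ arcs of $D$ inside $Y$ can be closed by at most $\ell$ further arcs in $D-Z$. Its weight is therefore at least $-\ell$.

Let $G'$ be the graph at an open leaf of the query of $S$, and let $M'$ be a perfect matching of $G'$. It arises from $M$ by switching along disjoint cycles with at most $n$ arcs in all. Delete the arcs whose cells are in $S$, of which there are at most $35tN$. The remaining arcs belong to $D$ and lie inside $Y$. They form short cycles, at most $n/L$ longer cycles, and at most $35tN$ paths.

The short cycles have nonnegative weight. Cut each longer cycle and each path into pieces of $L/2$ arcs and at most one shorter piece. There are at most $3n/L+35tN$ pieces. Thus
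$$w(M')\ \ge\ w(M)-35tN-\ell\Bigl(\frac{3n}{L}+35tN\Bigr)\ \ge\ r_1-R,$$
where
$$R=L+70\,t\ell N+\frac{n}{12t}=\tilde O\Bigl(t^8+\frac nt\Bigr)=\tilde O(n^{8/9}).$$

Apply Theorem 2.1.1(b) to $G'$. The numbers $c_{ij}-u_i-v_j$ are nonnegative integers on $G'$, and every $x\in P$ supported on $G'$ satisfies
$$\sum(c_{ij}-u_i-v_j)\,x_{ij}\le R.$$
Query the edges of $G'$ with $c_{ij}>u_i+v_j$. This adds at most $R$ to the price. Once these edges are all fixed, every remaining perfect matching has the same weight. By (A), the round has no outcomes. ■

**LEMMA 5.3.3.** *For all real costs there is a tree with $2^{O(n^{9/10})}$ leaves in which every open leaf is obstructed modulo a prime power.*

**Proof:** Start at the root. Stop at any node that is not open or is obstructed modulo a prime power. Otherwise perform the round of Lemma 5.2.1 if the node is splittable, and the round of Lemma 5.3.2 if it is not. Repeat at every outcome.

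Along any path, the values $\mu(A)\ge1$ of the completed splitting rounds sum to at most $n\log n$. A splitting round still in progress has $\mu(A)\le n$. There are at most $1+\log n$ rounds of the second kind, because $\gamma\le n$. So the construction terminates, and at every open node the number of cells fixed to $1$ is at most
$$H=\frac{3(n\log n+n)}{t}+(1+\log n)\,\tilde O(n^{8/9})=\tilde O(n^{8/9}).$$

A node is determined by its depth, which is at most $n^2$, and by the positions of the ones on its path. Hence there are at most $(n^2+1)^{H+1}=2^{O(n^{9/10})}$ open nodes. All internal nodes are open, and the lemma follows. ■

## 5.4. Obstructed Nodes

**Proof of Theorem 5.0.1:** Some power of $2$ lies in $(k,2k]$, so $q\le2k\le2n^{1/10}$. Put $\kappa=n/q$. Then $n^{9/10}\le2\kappa$. Also $\kappa\ge2$, since $n\ge4$ and $q=2$ whenever $n<1024$.

Take the tree of Lemma 5.3.3, which has $2^{O(\kappa)}$ leaves. Consider an open leaf, obstructed modulo a prime power $m$ with labels as in (9).

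**Case 1: $m\le k$.** Inequality (6) belongs to $\mathcal C_k$, and its left side vanishes on every point supported on $G$. The leaf is not $\mathcal C_k$-open.

**Case 2: $m>k$.** Then $m\ge q$. For $a\in\mathbb Z_m$ define
$$\begin{aligned}V_{4a}&=\{i\in I_1:u_i\equiv-a\},&V_{4a+1}&=\{j\in J_1:v_j\equiv a+1\},\\ V_{4a+2}&=\{i\in I_2:u_i\equiv-a-1\},&V_{4a+3}&=\{j\in J_2:v_j\equiv a+1\}.\end{aligned}$$
By (9), every edge of $G$ lies in a link of this $m$-layering.

The values $y_s=x(E_s)$ are the same for all $x\in P$ supported on $G$. Indeed, by (5), two such vectors $y$ differ by a multiple of $(1,-1,\dots,1,-1)$. The equation $\sum_a y_{4a}=r_1$ forces that multiple to be zero.

Choose a block $B_i$ with $r_i=\rho$. Over its $m$ links, the values $y_s$ sum to $\rho$, and the values $|V_s|+|V_{s+1}|$ sum to at most $2n$. So one of these links satisfies
$$y_s\log\kappa+|V_s|+|V_{s+1}|\ \le\ \frac{\rho}{q}\log\kappa+2\kappa.\tag{12}$$
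In particular, $y_s\le3\kappa$.

Query $E_s$. Once it is completely fixed, (5) determines the number of cells in every link, and hence the weight, of every remaining perfect matching. By (A), the query has no open leaf.

At an open node of this query, the cells of $E_s$ fixed to $1$ form a matching with at most $y_s$ edges. By (12), the number of such matchings is at most
$$2^{|V_s|+|V_{s+1}|}\,\lfloor y_s\rfloor!\ \le\ 2^{|V_s|+|V_{s+1}|}(3\kappa)^{y_s}\ \le\ 3^{3\kappa}\,2^{2\kappa}\,\kappa^{\rho/q}.$$
Since $\kappa^j\le e^\kappa j!$ for every integer $j\ge0$, we have $\kappa^{\rho/q}\le\kappa e^{\kappa}\lfloor\rho/q\rfloor!$.

An open node of the query is determined by its depth and this matching. So the query has at most $\lfloor\rho/q\rfloor!\,2^{O(\kappa)}$ leaves. Multiplying by the $2^{O(\kappa)}$ leaves of the initial tree proves the theorem. ■

**Proof of Theorem 1.0.1 and Corollary 1.0.2:** We have $T(\mathcal W_k)\le T(\mathcal F)\le T(\mathcal C_k)$, so the upper bound follows from Theorem 5.0.1.

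For the lower bound, let $f=\lfloor\rho/q\rfloor-1$, and note that $q^2\log n=O(n/q)$. If $f<16q^2$, then $\lfloor\rho/q\rfloor!\le n^{16q^2}=2^{O(n/q)}$, and the bound follows from $T\ge1$. Otherwise Theorem 4.0.1 gives
$$T(\mathcal W_k)\ \ge\ \frac{f^f}{20^f f^{q^2}}\ \ge\ \frac{(f+1)!}{(f+1)\,20^f\,n^{q^2}}\ \ge\ \lfloor\rho/q\rfloor!\,2^{-O(n/q)}.$$

For fixed $q$ and $\rho\ge\varepsilon n$, Stirling's formula gives $\lfloor\rho/q\rfloor!\,2^{\pm O(n)}=(\rho!)^{1/q+o(1)}$. Parts (a) and (b) of the corollary are the cases $k=1$ and $k=2$, using Lemma 3.1.1 for (a). For (c), the same lemma places the cuts in $\mathcal W_k$ with $k=\lfloor n_0/2\rfloor$, and then $q\le2k\le n_0$. ■

# CHAPTER 6. Conclusion

For problem (1)-(4), with branching on single variables and all valid cuts of width at most $k\le n^{1/10}$, the smallest tree for worst-case costs has $\lfloor\rho/q\rfloor!\,2^{\pm O(n/q)}$ leaves, where $q$ is the least prime power above $k$.

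When $\rho$ is proportional to $n$, this shows how far the approach of [1, 14] can be carried. The three known classes leave the exponent of plain branch-and-bound unchanged. Further classes of bounded width can lower it, but every finite list of lifted classes leaves a fixed power of $\rho!$. At each fixed width, the 0-1 inequalities (6) already attain the best possible exponent.

The result concerns tree size and does not include the cost of separating the cuts. It does not cover general disjunctions or cuts valid only at a node, and we do not claim that the inequalities (6) induce facets. When $\rho=O(n/\log n)$, the factor $2^{O(n/q)}$ can exceed the factorial, and the precise growth rate in that range remains open.
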